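# Optimal precision of sigmoid neural networks using integer weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a network with one hidden layer can approximate functions of smoothness $s$ on $[0,1]^d$ when all weights, thresholds and gains are $n$-bit integers. Step and ReLU networks cannot do better than order $2^{-ns}$. We prove that the softsign sigmoid attains order $2^{-ns(d+1)/d}$ in every dimension, and that no activation function does better. With $N$ neurons its error has the exact order $(\log N)^{-s}+2^{-ns(d+1)/d}$ whenever $\log N\ge n^22^n$. The logistic sigmoid attains the optimal exponent with integers if $d=1$, and the optimal order with $n$-bit fixed-point numbers if $d\ge2$. If common scale factors are allowed, the usual analytic activation functions attain the optimal order too.

**Keywords:** Artificial neural networks, Integer weights, Bit complexity, Sigmoid function, Rate of approximation.

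## 1. Introduction

Cybenko [6] proved that sigmoid networks with one hidden layer approximate every continuous function on a cube. Chui and Li [5] showed that the weights and thresholds may be integers, if they are unbounded and the gains are real. Mhaskar [13] obtained optimal rates in the number of neurons for smooth activation functions; see Li, Mao and Xu [11] for recent work with fixed hidden parameters.

In hardware, however, every parameter has a fixed number of bits [7]. Most quantitative results on this restriction concern deeper networks. Weights of $O(\log(1/\varepsilon))$ bits suffice for accuracy $\varepsilon$ with many activation functions [9], and depth can be exchanged for precision [10,14]. Other results use specially designed activation functions [3] or a finite set of inputs [15].

Bao, Zhou and Yan [2] studied one hidden layer with $n$-bit integer parameters. They estimated the error and the number of neurons for the step function in one variable, where the jumps lie at Farey fractions. They left two problems for further work: the relation among error, neurons and bits for sigmoid networks, and the case of several variables. They viewed a sigmoid as an imperfect step, whose extra error must be compensated.

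We show that a sigmoid can use its bits strictly better than a step. Let $E(n,N)$ be the worst uniform error on functions of smoothness $s$ in $d$ variables, with $n$ bits and $N$ neurons. Our results are as follows.

(i) For the softsign sigmoid, in the integer model of [2] and for all $d$ and $s$,
$$E(n,N)\asymp(\log N)^{-s}+2^{-ns(d+1)/d}\qquad\text{if }\log N\ge n^22^n. \tag{1}$$
No activation function improves on the second term, while step and ReLU networks cannot improve on $2^{-ns}$.

(ii) The logistic sigmoid attains $2^{-2ns+O(\sqrt n)}$ in the integer model for $d=1$. For $d\ge2$ it attains $2^{-ns(d+1)/d}$ when the binary point is placed after the first $\lceil n/d\rceil$ bits.

(iii) With common scale factors, the order $2^{-ns(d+1)/d}$ is attained by a class that includes the logistic function, tanh, arctan, erf, softplus, SiLU and GELU.

We know of no earlier bound for these networks that passes the order $2^{-ns}$. Like Mhaskar [13], we extract monomials from Taylor expansions of neurons. With one threshold and $2^n$ values per weight, that method reaches degree about $2^n$. The new point is that different thresholds act as different dilations of the grid of weights. The union of the dilated grids determines polynomials of degree about $2^{n(d+1)/d}$.

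Section 2 fixes the model and lists the classical facts that we use. Section 3 states and proves the results. Section 4 summarizes them and says what remains open.

## 2. Preliminaries

Put $Q=2^n-1$ and $I=[0,1]$, and let $\|\cdot\|$ be the supremum norm on $I^d$. Positive constants $c,C$ depend only on $d$ and $s$ unless we say otherwise, and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. A network is a function
$$G(x)=\sum_{i=1}^N\alpha_i\,\sigma(w_i\cdot x+\theta_i),\qquad x\in I^d, \tag{2}$$
with weights $w_i$, thresholds $\theta_i$ and gains $\alpha_i$.

**Definition 1.** *The network (2) is an $n$-bit network if all $\alpha_i$, all $\theta_i$ and all coordinates of the $w_i$ are integers in $[-Q,Q]$.*

**Definition 2.** *The mass of a linear combination is the sum of the absolute values of its coefficients. The mass of a polynomial $P$ in the monomial basis is written $|P|_1$.*

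By repeating neurons, an integer combination of mass at most $N$ becomes a network with $N$ neurons and gains in $\{0,\pm1\}$.

**Definition 3.** *Let $s>0$ and $r=\lceil s\rceil-1$. The class $H^s$ consists of the $f\in C^r(I^d)$ whose derivatives of orders $0,\dots,r$ are bounded by $1$, and whose derivatives of order $r$ are Hölder continuous with exponent $s-r$ and constant $1$.*

**Definition 4.** *We put $E_\sigma(n,N)=\sup_{f\in H^s}\inf_G\|f-G\|$, where $G$ runs over the $n$-bit networks with $N$ neurons. We write $E_\sigma(n,\infty)$ if $N$ is unrestricted.*

**Definition 5.** *The softsign sigmoid and the logistic sigmoid of slope $h$ are*
$$\sigma_*(t)=\frac{1+S(t)}2,\quad\text{where } S(t)=\frac{t}{1+|t|},\qquad\text{and}\qquad\sigma_h(t)=\frac1{1+e^{-ht}}.$$

**Definition 6.** *A real analytic function $\sigma$ on $\mathbb R$ is admissible if one of the following holds.*

*(a) It is holomorphic in a strip $|\operatorname{Im}z|<b$. For some $\gamma>0$ and some $z_0$ with $\operatorname{Im}z_0=b$, the function $(z-z_0)^\gamma\sigma'(z)$ has a finite nonzero limit as $z\to z_0$ in the strip.*

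*(b) There is $a\neq0$ such that $\sigma^{(j+1)}(t)/(t\sigma^{(j)}(t))\to a$ as $t\to-\infty$, for every $j\ge1$.*

The logistic function, tanh, arctan, softplus and SiLU satisfy (a). The functions erf and GELU satisfy (b).

We use five classical facts. In them, $L\ge1$ is an integer and $P$ is a real polynomial of total degree at most $L$.

**(F1)** (Jackson [16].) For each $f\in H^s$ there is $P$ with $\|f-P\|\le CL^{-s}$.

**(F2)** $|P|_1\le C^L\|P\|$. This follows from Bernstein's growth inequality in each variable and Cauchy's estimates. Both (F1) and (F2) hold on any fixed cube, with other constants.

**(F3)** (Brudnyi and Ganzburg [4].) If $V\subset I^d$ has measure $v>0$, then $\|P\|\le(4d/v)^L\sup_V|P|$.

**(F4)** (Wongkew [18].) If $P\ne0$ and $L\delta\le1$, then the $\delta$-neighbourhood of $\{x\in I^d:P(x)=0\}$ has measure at most $CL\delta$.

**(F5)** Let $F$ be holomorphic in $|y|<\delta$ and let $M,b\ge0$. Suppose that $|F(y)|\le e^{a+M+b|\operatorname{Im}y|}$ in this disc and $|F|\le e^a$ on its real diameter. Then
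$$|F(y)|\le e^{a+(b+2M/\delta)|\operatorname{Im}y|}\qquad(|y|<\delta/2).$$
This is the two-constants theorem for $\log|F|-b|\operatorname{Im}y|$ in each half disc. The harmonic measure of the semicircle is $\frac2\pi\arctan\frac{2\delta|\operatorname{Im}y|}{\delta^2-|y|^2}$, which is at most $2|\operatorname{Im}y|/\delta$ for $|y|<\delta/2$.

## 3. Main results

We begin with two elementary limitations. The first is the standard dimension bound. The second comes from the largest gap between the Farey fractions used in [2].

**Theorem 1.** *(a) If $V$ is a linear space of functions on $I^d$ of dimension at most $\nu$, then some $f\in H^s$ has distance at least $c\nu^{-s/d}$ from $V$. In particular, for every $\sigma$,*
$$E_\sigma(n,\infty)\ge c\,2^{-ns(d+1)/d}. \tag{3}$$

*(b) If $\sigma$ is piecewise polynomial with finitely many pieces, then $E_\sigma(n,\infty)\ge c_\sigma2^{-ns}$.*

*Proof.* (a) Take $\nu+1$ points $x_i$ with mutual distances at least $c\nu^{-1/d}$. There are numbers $a_i$, not all zero, with $\sum a_iG(x_i)=0$ for all $G\in V$. A sum of disjoint smooth bumps gives $f\in H^s$ with $f(x_i)=\varepsilon\operatorname{sign}a_i$, where $\varepsilon=c\nu^{-s/d}$. Then
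$$\varepsilon\sum|a_i|=\sum a_i(f-G)(x_i)\le\|f-G\|\sum|a_i|.$$
There are at most $(2Q+1)^{d+1}$ different neurons, which gives (3).

(b) Consider the points $(t,0,\dots,0)$ with $0<t<c_\sigma/Q$. There the argument of each neuron is constant or stays in $(\theta,\theta+c_\sigma)$ or in $(\theta-c_\sigma,\theta)$. For small $c_\sigma$ these intervals contain no breakpoint of $\sigma$. So on this segment every network is a polynomial of bounded degree. Apply the argument of (a) to a bounded number of equally spaced points of the segment. ∎

To attain (3) we need two sets of rational points. For an integer $m\ge1$ put
$$D=m^{(d+1)/d},\qquad\Omega_m=\{1,\dots,m\}^d\times\{m+1,\dots,2m\},$$
$$X_m=\Big\{\frac wk:(w,k)\in\Omega_m\Big\},\qquad Y_m=\Big\{\frac{kw}{2m^2}:(w,k)\in\Omega_m\Big\}.$$
Both sets lie in $I^d$. In the next two lemmas, $Z$ is either $X_m$ with $d\ge1$ or $Y_m$ with $d\ge2$.

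**Lemma 1.** *The set $Z$ contains at least $cD^d$ points with mutual distances at least $1/(4D)$.*

*Proof.* For $d=1$ take the coprime pairs in $\Omega_m$. There are at least $cm^2$ of them, and their quotients differ by at least $1/(4m^2)$.

Let $d\ge2$ and $\Delta=m^2/D$. Call $(w,k)$ and $(w',k')$ close if $|k'w_j-kw'_j|<\Delta$ for all $j$. If they are not close, then $|w/k-w'/k'|\ge1/(4D)$.

Fix $k,k'$ with greatest common divisor $g$. The number $k'w_j-kw_j'$ is a multiple of $g$, so for close pairs it has at most $2\Delta/g+1$ possible values. Each value determines $w_j$ modulo $k/g$. Since $w_j\le m<k$, it arises from at most $g$ pairs $(w_j,w_j')$. At most $(2m/g)^2$ pairs $(k,k')$ have greatest common divisor $g$. So the number of close pairs is at most
$$\sum_{k,k'}(2\Delta+g)^d\le Cm^2\Delta^d+C\sum_{g\le2m}m^2g^{d-2}\le Cm^{d+1}.$$
The graph of close pairs has $m^{d+1}=D^d$ vertices and bounded average degree. Hence it has an independent set of size $cD^d$. For $Y_m$ use $kw_j-k'w'_j$ instead; the count is the same. ∎

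The next lemma is a discrete Remez inequality. The passage from a separated set to a set of positive measure follows an idea of Yomdin [19].

**Lemma 2.** *There are constants $0<c_0<1<C_0$ with the following property. If $1\le L\le c_0D$ and $\deg P\le L$, then*
$$|P|_1\le C_0^L\max_Z|P|. \tag{4}$$
*Consequently, for each multi-index $\beta$ with $|\beta|\le L$ there are real numbers $\lambda_u$, $u\in Z$, such that*
$$\sum_u|\lambda_u|\le C_0^L,\qquad\sum_u\lambda_uu^{\beta'}=\begin{cases}1,&\beta'=\beta,\\0,&\beta'\ne\beta,\ |\beta'|\le L.\end{cases} \tag{5}$$

*Proof.* Let $\eta>\max_Z|P|$ and $\delta=1/(8D)$. Intersect $I^d$ with the open balls of radius $\delta$ about the points of Lemma 1. We get disjoint convex sets of total measure at least $2v$, where $v>0$ depends only on $d$.

If $|P|\ge\eta$ somewhere in one of these sets, then the set contains a zero of the nonzero polynomial $P^2-\eta^2$, and lies within $2\delta$ of that zero. By (F4), such sets have total measure at most $CL/D$. This is at most $v$ if $c_0$ is small. So $|P|<\eta$ on a set of measure at least $v$, and (F3) and (F2) give (4).

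By (4), the coefficient of $u^\beta$ is a linear functional of $P|_Z$ with norm at most $C_0^L$. A Hahn–Banach extension to all functions on $Z$ gives (5). ∎

From now on $\ell=\lfloor c_0D/2\rfloor$, and $m$ is so large that $\ell\ge1$. We turn to the softsign sigmoid. Put $R_k(t)=1/(k+t)$. If $k\ge1$ and $w$ has nonnegative coordinates, then
$$R_k(w\cdot x)=2\sigma_*(-w\cdot x-k+1)\qquad(x\in I^d). \tag{6}$$

**Lemma 3.** *There is an integer $T\ge12d$, depending only on $d$, with the following property. Every polynomial $P$ with $\deg P\le\ell$ and $\|P\|\le1$ is within $e^{-\ell}$ of a real combination of the functions $R_{Tk}(w\cdot x)$, $(w,k)\in\Omega_m$, of mass at most $e^{CD}$.*

*Proof.* For $u=w/k\in X_m$ we have
$$Tk\,R_{Tk}(w\cdot x)=\frac1{1+u\cdot x/T}.$$
This differs from $\sum_{j\le2\ell}(-u\cdot x/T)^j$ by at most $(d/T)^{2\ell}$. Let $|\beta|\le\ell$ and take $\lambda_u$ from (5) with $L=2\ell$. Then
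$$\Big\|\sum_u\frac{\lambda_u}{1+u\cdot x/T}-(-T)^{-|\beta|}\frac{|\beta|!}{\beta!}x^\beta\Big\|\le(C_0d/T)^{2\ell}.$$
So $x^\beta$ is within $(C_0^2d^2/T)^\ell$ of a combination of mass at most $2Tm(TC_0^2)^\ell$. Sum over the monomials of $P$, use (F2), and take $T$ large. ∎

We cannot simply round these gains, because there are up to $m^{d+1}$ terms, each of size about $1/m$. We round in a basis of very small integer combinations instead, as is done for polynomials with integer coefficients [8].

**Lemma 4.** *Let $k$ be an integer with $Tm<k\le2Tm$, and let $|a|\le1$. On $[0,dm]$, the function $aR_k$ is within $2\cdot3^{-m}$ of an integer combination of $R_k,\dots,R_{k+2m}$ of mass at most $e^{CD}$.*

*Proof.* Let $\Pi(t)=\prod_{i=0}^{2m}(k+i+t)$. For $0\le j\le m$ put
$$B_j(t)=\sum_{i=0}^m(-1)^i\binom miR_{k+j+i}(t)=\frac{m!}{\prod_{i=0}^m(k+j+i+t)}.$$
For $t\ge0$ we have $0<B_j(t)\le12^{-m}$. The $B_j$ are linearly independent, because $B_j$ has a pole at $-k-j$ and the later ones do not. Each $\Pi B_j$ is a polynomial of degree $m$. So the $B_j$ form a basis of $\{p/\Pi:\deg p\le m\}$.

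Let $p$ be the Taylor polynomial of degree $m$ at $0$ of $\Pi R_k=\prod_{i=1}^{2m}(k+i+t)$. On $[0,dm]$ we have $t/k\le1/12$, so
$$|R_k-p/\Pi|\le\sum_{j>m}\binom{2m}j12^{-j}\le3^{-m}.$$
Write $ap/\Pi=\sum b_jB_j$ and round each $b_j$ to a nearest integer. This adds an error of at most $(m+1)12^{-m}\le3^{-m}$.

The coefficient of $R_{k+i}$ in $p/\Pi$ is $p(-k-i)/\Pi'(-k-i)$. The denominator is a nonzero integer, and the numerator has modulus at most $(2k+4m)^{2m}$. Rounding adds at most $(m+1)2^m$ to the mass. The claim follows because $m\log(Cm)\le CD$. ∎

**Theorem 2.** *For all $d\ge1$, $s>0$, $n\ge1$ and $N\ge2$,*
$$E_{\sigma_*}(n,N)\le C\Big((\log N)^{-s}+2^{-ns(d+1)/d}\Big). \tag{7}$$

*Proof.* Let $f\in H^s$. Take $P$ of degree at most $\ell$ from (F1), so that $\|P\|\le C$, and apply Lemma 3 after scaling. Split each of the at most $m^{d+1}$ coefficients into an integer and a remainder of modulus at most $1$. Apply Lemma 4 to the remainders.

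By (6) we obtain an integer combination $G$ of neurons, of mass at most $e^{C_1D}$ for a constant $C_1$. Its weights and thresholds have modulus at most $(2T+2)m$, and
$$\|f-G\|\le C\ell^{-s}+Ce^{-\ell}+2m^{d+1}3^{-m}\le CD^{-s}.$$
Choose the largest $m$ with $(2T+2)m\le Q$ and $C_1m^{(d+1)/d}\le\log N$. This gives (7). If no such $m$ has $\ell\ge1$, then $Q$ or $N$ is bounded, and $G=0$ suffices. ∎

Next we show that the term $(\log N)^{-s}$ is necessary. For activation functions holomorphic in a strip, lower bounds of this kind come from polynomial approximation, and they lose a factor of the size of the weights (compare [1]). Here the neurons are not even twice differentiable, and we must avoid that loss. We use the singularities themselves to bound the gains.

In the next two lemmas $n\ge3$, and $g$ is a softsign network in one variable with $n$-bit weights and thresholds and with real gains. We assume that
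$$|g|\le1\ \text{on }[0,1],\qquad\sum|\alpha_i|\le e^A,\qquad1\le A\le Q^3.$$
Group the nonconstant neurons by the zero $r=p/q$ of their argument, in lowest terms with $1\le q\le Q$. Since $S$ is odd,
$$g=a+\sum_rg_r,\qquad g_r(t)=\sum_{1\le j\le Q/q}c_{r,j}\,S\big(jq(t-r)\big), \tag{8}$$
where $|a|\le e^A$ and $\sum_{r,j}|c_{r,j}|\le e^A$.

**Lemma 5.** *If $0<r=p/q<1$, then $\sum_j|c_{r,j}|\le e^{16nQ/q}$.*

*Proof.* The intervals $J_+=[r,r+Q^{-2}]$ and $J_-=[r-Q^{-2},r]$ lie in $[0,1]$, and no argument changes sign inside either of them. On each, a neuron has the form $\frac12\big(1\pm\frac z{1+z}\big)$ with $z=\pm(wt+\theta)\ge0$. For complex $t$ with $|t-r|\le1/(2Q)$ we have $\operatorname{Re}z\ge-1/2$, so $|z/(1+z)|\le1$. Thus $g|_{J_\pm}$ extends to a holomorphic function $g_\pm$ bounded by $e^A$ on that disc.

The Taylor polynomial of $g_\pm$ at $r$ of degree $Q^3$ differs from $g$ on $J_\pm$ by at most $e^A\sum_{j>Q^3}(2/Q)^j\le1$. So it is bounded by $2$ there. Repeated use of Markov's inequality gives
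$$|g_\pm^{(k)}(r)|\le2(2Q^8)^k\le Q^{9k}\qquad(1\le k\le2Q).$$

Only $g_r$ contributes to $g_+-g_-$. Since $\frac z{1+z}-\frac z{1-z}=-\frac{2z^2}{1-z^2}$, we have near $r$
$$g_+(t)-g_-(t)=-2\sum_{k\ge1}q^{2k}(t-r)^{2k}\sum_jc_{r,j}j^{2k}.$$
With $J=\lfloor Q/q\rfloor$ it follows that $|\sum_jc_{r,j}j^{2k}|\le Q^{18J}$ for $1\le k\le J$.

The polynomial $p_j(y)=y\prod_{1\le i\le J,\,i\ne j}(y-i^2)$ has degree $J$, no constant term, and mass at most $Q^{3J}$. Also $p_j(j^2)$ is a nonzero integer. Therefore
$$|c_{r,j}|\le\Big|\sum_ic_{r,i}\,p_j(i^2)\Big|\le Q^{21J}.$$
The sum over $j$ is at most $Q^{22J}\le e^{16nJ}$. ∎

So the gains can be very large only at fractions with small denominators. Such fractions keep away from $1/2$, except for $1/2$ itself, whose contribution is odd about that point. This leads to an inequality of Bernstein type.

**Lemma 6.** *For real $|y|\le1/2$,*
$$\big|g(\tfrac12+y)+g(\tfrac12-y)-2g(\tfrac12)\big|\le C(A+n^2Q)\,|y|. \tag{9}$$

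*Proof.* Let $\Phi(y)=\frac12\big(g(\frac12+y)+g(\frac12-y)\big)$. The term $g_{1/2}$ cancels in $\Phi$. Put $\delta_i=2^{-i}$ and $\kappa=70nQ$. Every other $r$ in (8) satisfies $|r-\frac12|\ge1/(2q)>\delta_{n+1}$.

Write $\Phi=\Phi_1+\dots+\Phi_{n+1}$. Here $\Phi_1$ comes from $a$ and the $r$ with $|r-\frac12|\ge\delta_1$. For $i\ge2$, $\Phi_i$ comes from the $r$ with $\delta_i\le|r-\frac12|<2\delta_i$. There are at most $Q^2$ such $r$; they lie in $(0,1)$ and have $1/q<4\delta_i$. By Lemma 5 and $Q\delta_i\ge1/4$, their coefficients have total mass at most
$$Q^2e^{64nQ\delta_i}\le e^{\kappa\delta_i}.$$

Each $\Phi_i$ extends holomorphically from $(-\delta_i,\delta_i)$ to the disc $|y|<\delta_i$. Indeed, its nonconstant terms are multiples of $z/(1+z)$ with $z=jq(|r-\frac12|\pm y)$, and $\operatorname{Re}z>0$ there. On this disc, and also on the real line, we have $|\Phi_1|\le e^{2A}$ and $|\Phi_i|\le e^{\kappa\delta_i}$ for $i\ge2$.

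Let $\Psi_i=\Phi_1+\dots+\Phi_i$. Since $|\Phi|\le1$ on $[-\frac12,\frac12]$, on that interval
$$|\Psi_i|\le1+\sum_{j=i+1}^{n+1}e^{\kappa\delta_j}\le(n+1)e^{\kappa\delta_i/2}\le e^{\kappa\delta_i}. \tag{10}$$
We claim that, for $1\le i\le n$ and $b_i=8A+4\kappa(i-1)$,
$$|\Psi_i(y)|\le e^{\kappa\delta_i+b_i|\operatorname{Im}y|}\qquad(|y|<\delta_{i+1}). \tag{11}$$
For $i=1$ this follows from (10) and (F5) with $M=2A$. If (11) holds for $i$, then adding $\Phi_{i+1}$ gives
$$|\Psi_{i+1}(y)|\le e^{3\kappa\delta_{i+1}+b_i|\operatorname{Im}y|}\qquad(|y|<\delta_{i+1}). \tag{12}$$
Now (10) and (F5) with $M=2\kappa\delta_{i+1}$ give (11) for $i+1$.

Finally, apply (F5) to (12) with $i=n$, using the real bound $1$ for $\Psi_{n+1}=\Phi$. With $b=A+n^2Q$ we get
$$|\Phi(y)|\le e^{(b_n+6\kappa)|\operatorname{Im}y|}\le e^{Cb|\operatorname{Im}y|}\qquad(|y|<\delta_{n+2}).$$
As $1/b<\delta_{n+2}$, we have $|\Phi|\le C$ on the disc $|y|\le1/b$. The Schwarz lemma gives (9) for $|y|\le1/b$. For larger real $|y|$, (9) follows from $|g|\le1$. ∎

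**Theorem 3.** *For all $d\ge1$, $s>0$, $n\ge1$ and $N\ge2$,*
$$E_{\sigma_*}(n,N)\ge c\Big((\log N+n^22^n)^{-s}+2^{-ns(d+1)/d}\Big). \tag{13}$$
*Hence (1) holds.*

*Proof.* Let $b=\log N+n^2Q$. By (3) it is enough to prove $E_{\sigma_*}(n,N)\ge cb^{-s}$. This also follows from (3) if $n$ is bounded or $b\ge Q^2$. So assume that $n$ is large and $b<Q^2$.

Fix a smooth $\varphi$ supported in $[-1,1]$ with $0\le\varphi\le1=\varphi(0)$. For small constants $c_1,c_2$ put
$$\eta=c_1/b,\qquad\varepsilon=c_2\eta^s,\qquad f(x)=\varepsilon\,\varphi\big((x_1-\tfrac12)/\eta\big).$$
Then $f\in H^s$. Suppose that an $n$-bit network $G$ with $N$ neurons satisfies $\|f-G\|\le\varepsilon/4$.

The function $g(t)=G(t,0,\dots,0)/(2\varepsilon)$ is bounded by $1$ on $[0,1]$. Its mass is at most $NQ/\varepsilon\le e^{2b}$ for large $n$. So Lemma 6 applies with $A=2b$. At $y=\eta$, the left side of (9) is at least $1/2$ and the right side is at most $3Cc_1$. This is impossible if $c_1$ is small. ∎

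We can now read off the number of bits and neurons. The least $n$ for which softsign networks reach accuracy $\varepsilon$ on $H^s$ is
$$n=\frac d{d+1}\cdot\frac1s\log_2\frac1\varepsilon+O(1). \tag{14}$$
No activation function needs fewer bits, apart from the $O(1)$ term. Step and ReLU networks need at least $\frac1s\log_2\frac1\varepsilon-O(1)$ bits, which is twice as many in one variable. For large $n$, the least $N$ that gives the optimal order satisfies $\log N\asymp2^{n(d+1)/d}$. Only $O(2^{n(d+1)})$ of these neurons are different; the repetitions serve to build large gains.

Next we consider the logistic sigmoid. Put
$$h=2^{\lceil n/d\rceil-n},\qquad M=\lfloor Q/2\rfloor,\qquad\Lambda=hM^2.$$
An $n$-bit network with activation $\sigma_h$ is a standard logistic network whose weights and thresholds have $n$ binary digits, $\lceil n/d\rceil$ of them before the point. For $d=1$ they are integers. For large $n$ we have $hM\asymp2^{n/d}$ and $\Lambda\asymp2^{n(d+1)/d}$.

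Let $W$ be the real span of the neurons $\sigma_h(-w\cdot x-\theta)$ with $w\in\{1,\dots,Q\}^d$ and integer $\theta\in(M,2M]$. The thresholds now multiply the weights.

**Lemma 7.** *Let $n$ be large, $w\in\{1,\dots,Q\}^d$, and let $k$ be an integer with $1\le k\le M/2$. Then $e^{-hk\,w\cdot x}$ is within $e^{-\Lambda/3}$ of $W$.*

*Proof.* Put $q=e^{-h}$ and $z=e^{-hw\cdot x}\in(0,1]$. The neurons with this $w$ are the $M$ functions $q^\theta z/(1+q^\theta z)$. They have distinct poles, so they span all $zp(z)/\Pi(z)$ with $\deg p<M$, where now $\Pi(z)=\prod_\theta(1+q^\theta z)$. Let $\Pi_0$ be the truncation of $\Pi$ to degree $M-k$. Then $z^k\Pi_0/\Pi\in W$, and
$$\Big|z^k-\frac{z^k\Pi_0}\Pi\Big|\le\sum_{j>M-k}\binom Mjq^{Mj}\le2^Me^{-\Lambda/2}\le e^{-\Lambda/3}$$
as soon as $hM\ge5$. ∎

**Theorem 4.** *If $d\ge2$, then $E_{\sigma_h}(n,\infty)\asymp2^{-ns(d+1)/d}$. If $d=1$, then*
$$c\,2^{-2ns}\le E_{\sigma_1}(n,\infty)\le2^{-2ns+C\sqrt n}.$$

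*Proof.* The lower bounds are (3). For the upper bounds we may assume that $n$ is large. Each neuron spanning $W$ is at most $e^{-hM}$ on $I^d$. So rounding all gains to integers costs at most $Q^{d+1}e^{-hM}$, which is smaller than any fixed power of $1/Q$ for large $n$. It remains to estimate the distance from $f\in H^s$ to $W$.

*Case $d\ge2$.* Let $m=\lfloor\varepsilon M\rfloor$, where $0<\varepsilon\le1/4$ will be fixed below. Put $\rho=2hm^2$ and $\xi=\rho/\ell$. For $n$ large in terms of $\varepsilon$, and with constants independent of $\varepsilon$,
$$\ell\asymp\varepsilon^{(d+1)/d}\Lambda,\qquad\xi\asymp\varepsilon^{(d-1)/d}. \tag{15}$$
We may assume that $e\xi\le1$. By Lemma 7, every $e^{-\rho u\cdot x}$ with $u\in Y_m$ is within $e^{-\Lambda/3}$ of $W$.

Let $|\beta|\le\ell$, and use (5) with $Z=Y_m$ and $L=2\ell$. Taylor's formula gives
$$\Big\|\sum_u\lambda_ue^{-\rho u\cdot x}-\frac{(-\rho)^{|\beta|}}{\beta!}x^\beta\Big\|\le C_0^{2\ell}\frac{(\rho d)^{2\ell+1}}{(2\ell+1)!}.$$
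Put $j=2\ell+1-|\beta|>\ell$. Then $\beta!\,j!\le(2\ell+1)!$ and $\rho^j/j!\le(e\xi)^\ell$. Also $\beta!\rho^{-|\beta|}\le\xi^{-\ell}$. So $x^\beta$ is within $(C\xi)^\ell$ of a combination of the exponentials of mass at most $(C/\xi)^\ell$. By (F1) and (F2),
$$\operatorname{dist}(f,W)\le C\ell^{-s}+(C\xi)^\ell+(C/\xi)^\ell e^{-\Lambda/3}.$$
By (15) we can fix $\varepsilon$ so that $C\xi\le1/e$ and $\ell\log(C/\xi)\le\Lambda/6$. The distance is then at most $C\Lambda^{-s}$.

*Case $d=1$.* Let $m=\lfloor M/4\rfloor$, $y=e^{B\sqrt n}$ and $K=\lfloor m^2/(14y^2)\rfloor$. The constant $B$ will be fixed below, and $n$ is large in terms of $B$. Let $\Gamma$ be the set of products $kp$ of an integer $k$ and a prime $p$, both in $(m/y,m]$. Then $\Gamma\subset(14K,m^2]$. Since $(m/y)^3>m^2$, each element has at most two such representations. Mertens' formula $\sum_{p\le t}(\log p)/p=\log t+O(1)$ gives
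$$\sum_{\mu\in\Gamma}\frac1\mu\ge\frac{(\log y-C)^2}{2\log m}\ge\frac{B^2}2. \tag{16}$$

We now use von Golitschek's estimate [17], in the following form. Let $a\in[K,14K]$ and $\nu=|\Gamma|$. Interpolate $\mu\mapsto e^{-\mu x}$ at the nodes $\Gamma$ by a polynomial of degree less than $\nu$, and evaluate at $a$. This gives a combination $\sum_\mu l_\mu e^{-\mu x}$.

The error is $\prod_\mu(a-\mu)$ times the divided difference at $\Gamma\cup\{a\}$. Up to sign, that divided difference is the convolution on $[0,\infty)$ of $e^{-ax}$ and all the $e^{-\mu x}$. Its modulus is therefore at most $\prod_\mu\mu^{-1}$. By (16), the error is at most $\prod_\mu(1-a/\mu)\le e^{-KB^2/2}$. Since the nodes are distinct integers,
$$\sum_\mu|l_\mu|\le\sum_{i=1}^\nu\frac{m^{2(\nu-1)}}{(i-1)!\,(\nu-i)!}\le e^{2m^2}\le e^{M^2/8}.$$
Lemma 7 now gives
$$\operatorname{dist}(e^{-ax},W)\le e^{-KB^2/2}+e^{-M^2/5}\qquad(K\le a\le14K). \tag{17}$$

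Put $z=e^{-x}\in[1/e,1]$. By (F1) and (F2) on this interval, there is $P$ of degree at most $K$ with $|f(x)-P(z)|\le CK^{-s}$ and $|P|_1\le C^K$. Let
$$U(z)=\sum_{j=0}^{12K}\binom{K+j-1}j(1-z)^j,$$
so that $|U|_1\le C^K$. The full series sums to $z^{-K}$, and $1-z\le(4/5)^2$. Hence
$$0\le z^{-K}-U(z)\le(4/5)^{12K}5^K\le e^{-K}.$$
So $z^KU(z)P(z)$ is within $CK^{-s}$ of $f$. It has mass at most $C^K$ and contains only powers $z^a$ with $K\le a\le14K$. By (17),
$$\operatorname{dist}(f,W)\le CK^{-s}+C^K\big(e^{-KB^2/2}+e^{-M^2/5}\big),$$
with $C$ independent of $B$. Fix $B$ large. Since $K=o(M^2)$, the distance is at most $CK^{-s}\le2^{-2ns+C\sqrt n}$. ∎

Finally we consider general activation functions. Bao, Zhou and Yan [2] suggest scaling the target by a common factor. If this factor is large enough, integer gains are as good as real gains. We now also give the weights a common scale $\rho$, and the thresholds a common scale $h$ and offset $\tau$.

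**Theorem 5.** *Let $\sigma$ be admissible and $d\ge1$. For almost every $(\tau,h)\in\mathbb R^2$ and every $n$, there is $\rho_n>0$ with the following property. For $0<\rho<\rho_n$, the real span $V$ of the neurons*
$$\sigma(\rho\,w\cdot x+h\theta+\tau),\qquad(w,\theta)\in\mathbb Z^{d+1}\cap[-Q,Q]^{d+1},$$
*satisfies $\sup_{f\in H^s}\operatorname{dist}(f,V)\asymp2^{-ns(d+1)/d}$.*

*Proof.* The lower bound is Theorem 1(a). For the upper bound assume that $n$ is large, and let $m=\lfloor Q/2\rfloor$. Consider the matrix
$$\mathcal A(\tau,h)=\big[\sigma^{(|\beta|)}(\tau+hk)\,w^\beta\big],$$
with rows $(w,k)\in\Omega_m$ and columns $1\le|\beta|\le\ell$. We claim that it has full column rank for almost every real $(\tau,h)$.

In case (a) of Definition 6, $\mathcal A$ is holomorphic on the set of $(\tau,h)\in\mathbb C^2$ for which all $\tau+hk$ lie in the strip. This set is open and convex and contains $\mathbb R^2$. Take $\tau=z_0$ and $h=-i\delta$, and let $\delta\downarrow0$. Cauchy's estimates on discs of radius $\delta k/2$ give
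$$\sigma^{(j)}(z_0-i\delta k)=a_j(\delta k)^{1-\gamma-j}(1+o(1)),\qquad a_j\ne0\quad(j\ge1).$$
After its rows and columns are multiplied by nonzero factors, $\mathcal A$ tends to $[(w/k)^\beta]$. This matrix has full column rank by (4).

In case (b), take $\tau=\xi h$ and let $h\to-\infty$, where $\xi=0$ for $d\ge2$ and $\xi=\sqrt2$ for $d=1$. We have $\sigma^{(j)}(t)\sim\sigma'(t)(at)^{j-1}$. So after rescaling, $\mathcal A$ tends to $[((\xi+k)w)^\beta]$. For $d\ge2$ this matrix has full column rank by (4) for $Y_m$. For $d=1$ it has full column rank because the $m^2>\ell$ numbers $(\xi+k)w$ are distinct.

In both cases some maximal minor is real analytic on $\mathbb R^2$ and not identically zero. This proves the claim. Fix $(\tau,h)$ such that the rank is full for all large $n$ and $\sigma(\tau)\ne0$. This excludes only a null set.

The entries of $\mathcal A$ are the derivatives at $y=0$ of the functions $\sigma(w\cdot y+hk+\tau)$. So for each $|\beta|\le\ell$, some combination $g_\beta$ of these functions and the constant $\sigma(\tau)$ satisfies
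$$g_\beta(y)=y^\beta+O(|y|^{\ell+1}).$$
Then $\rho^{-|\beta|}g_\beta(\rho x)$ belongs to $V$ and tends uniformly to $x^\beta$ as $\rho\to0$. By (F1) and (F2), for small $\rho$ every $f\in H^s$ is within $C\ell^{-s}$ of $V$. ∎

## 4. Conclusions

The best accuracy that one hidden layer with $n$-bit integer parameters can achieve on $H^s$ has order $2^{-ns(d+1)/d}$. The softsign sigmoid attains it in every dimension, and piecewise polynomial activation functions do not. For softsign, (1) gives the exact relation among error, neurons and bits when $\log N\ge n^22^n$. With fewer neurons, (13) shows that the error is at least $cn^{-2s}2^{-ns}$.

These results describe the limit set by the precision of the parameters. The networks that reach it are extremely large, and their activation functions are evaluated exactly.

We have not determined the exact order for softsign when $\log N<n^22^n$. For the logistic sigmoid with unscaled integers, we do not know whether the factor $2^{C\sqrt n}$ can be removed for $d=1$, or what the exponent is for $d\ge2$.
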